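# Attaining the Recovery Limit of Frequency Agile Radar in Polynomial Time via Range Sweeping

Claude

*Autonomous unpublished manuscript*

**Abstract.** A frequency agile radar (FAR) with $N$ pulses collects $N$ samples per coarse range bin, so no method can recover more than $N$ targets per bin. Known guarantees for efficient methods reach only a fraction of this number, and the fraction tends to zero as the synthetic bandwidth grows. This paper shows that $(1-\epsilon)N$ randomly placed targets per bin can be recovered exactly in polynomial time, for every fixed $\epsilon>0$. The carriers remain independent from pulse to pulse. The decoder processes the coarse bins of a band-limited receiver jointly, starting from a polylogarithmic number of empty bins. The main step is a deterministic theorem showing that the support can be found whenever least squares on the true support is well conditioned. We also treat Gaussian noise, when the ratio of synthetic to instantaneous bandwidth is fixed or polynomial in $N$. In both cases, a fixed power of the necessary signal to noise ratio is sufficient.

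## I. Introduction

A frequency agile radar (FAR) sends $N$ narrowband pulses and draws the carrier of each at random from a wide band. One pulse separates only coarse range resolution (CRR) bins. Coherent processing splits every CRR bin into $M$ high range resolution (HRR) bins and $N$ Doppler bins. The waveform is hard to jam and needs only a narrowband receiver. The price is that each CRR bin has $MN$ unknowns and only $N$ samples.

We consider how many targets an efficient algorithm can recover from these samples. *Huang et al.* [1] proved that $N/2$ targets per CRR bin are recovered by $\ell_0$ minimization, for which no efficient algorithm is known. For $\ell_1$ minimization they obtained the order $\sqrt{N/\log MN}$. *Wang et al.* [2] reached the order $N/\log MN$ for block sparse scenes. *Li et al.* [3] observed numerically that convex recovery in FAR follows the phase transition of Gaussian matrices. *Chen et al.* [4] recently proved that this transition governs $\ell_1$ minimization for many structured matrices, including random partial Fourier matrices.

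At undersampling ratio $1/M$, the Gaussian threshold is $0.458$ targets per sample for $M=2$ and $0.264$ for $M=10$ [4]. For large $M$ it is of order $1/\log M$. Prony's method reaches $1/2$, but it requires linearly stepped, hence predictable, carriers.

The information-theoretic limit for random scenes is one target per sample [5]. It can be approached efficiently with *spatially coupled* matrices [6], [7]. This is proved for matrices assembled from Gaussian or orthogonally invariant blocks [8], [9]. For Fourier sensing, *Javanmard and Montanari* [10] replaced point samples by specially designed Gabor measurements and gave numerical evidence. These results do not apply to FAR, whose samples are plain Fourier coefficients of the scene.

This paper proves that FAR attains the limit with no change to its waveform. The results are as follows.

1. For every $M$ at most polynomial in $N$, a polynomial-time decoder exactly recovers $(1-\epsilon)N$ randomly placed targets per CRR bin (Theorem 8). The amplitudes are arbitrary within a dynamic range $\kappa$. The last $G$ CRR bins must be empty, where $G$ is polynomial in $\log N$ and $\log\kappa$.
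2. This follows from a deterministic reduction, valid for every frequency code, of sparse recovery to the conditioning of least squares on the true support (Theorem 7).
3. The same density is decoded in Gaussian noise. The signal to noise ratio (SNR) needed after coherent integration is $(\log N)^{O(1)}$ for fixed $M$, and $N^{O(1)}$ for $M\ge N^{c}$ (Theorem 9). In both cases only the exponent can be improved (Proposition 10).

The decoder sweeps across range. At each step it applies a filter that suppresses everything beyond a narrow window. Such a filter has a very large gain just before the window. That region, however, is either empty or already decoded, so its contribution lies in a known subspace.

The idea of a decoding wave that starts from a seed comes from spatial coupling [6]–[8], although we use neither message passing nor state evolution. The filters are variants of the Dolph–Chebyshev window [11], which also appears in sparse Fourier transforms [12]. The subproblem in each window is $\ell_1$ minimization with partially known support [13].

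Section II gives the signal model, and Section III recalls some compressed sensing tools. Section IV studies the sensing matrix. Section V presents the decoder and its guarantees, and Section VI concludes.

We write $j:=\sqrt{-1}$, and logarithms are natural unless a base is shown. For a matrix $F$, $F^H$ is its conjugate transpose, $F_i$ is a column, and $F_S$ is a column sub-matrix. We set $\sigma_{\min}(F):=\min_{\|v\|=1}\|Fv\|$, where $\|\cdot\|$ is the Euclidean or operator norm. The vector $v_S$ agrees with $v$ on $S$ and vanishes elsewhere. For a polynomial $q$, $\|q\|_\infty:=\max_{|z|=1}|q(z)|$. The positive constants $c,C$ depend only on parameters declared fixed, and may change from line to line.

## II. Signal Model

### A. Radar Returns Model

The $n$-th pulse, $0\le n<N$, has duration $T_p$ and carrier $f_n=f_c+d_nB$, with $d_n\in[0,1)$. The synthetic bandwidth is $B=M/T_p$, $M\ge2$. The pulse repetition interval is $T_r=LT_p$, so it contains $L$ CRR bins. There are
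$$P:=ML \ \text{ HRR bins and }\ J:=NP \ \text{ range-Doppler cells.}$$

After down conversion, the receiver passes a band of width $1/T_p$. It therefore acquires $L$ consecutive Fourier coefficients of the return in each interval, as in the Fourier-domain model of [14]. A scatterer with delay $\tau_0$ and Doppler frequency $f_D$ contributes to the $t$-th coefficient a multiple of
$$e^{-j2\pi(f_n+t/T_r)\tau_0}\,e^{j2\pi f_DnT_r}.$$
Here we have divided by the pulse spectrum. For a rectangular pulse, its modulus varies by at most a factor $\pi/2$ over the band.

As in the analysis of [1], the Doppler shift is taken to be the same on all carriers, and the scatterers lie on the grid. Thus $\tau_0=m/B$ with $0\le m<P$, and $f_DT_r$ is a multiple of $1/N$.

### B. Signal Model in Matrix Form

Put $z_m:=e^{j2\pi m/P}$. After conjugating the data and absorbing constant phases into the scene $x\in\mathbb C^J$, we obtain
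$$y=Ax+w,\qquad [A]_{(n,t),(m,l)}=\frac{1}{\sqrt{NL}}\,e^{j2\pi(md_n+ln/N)}\,z_m^{\,t}. \tag{1}$$
Here $0\le t<L$, $0\le l<N$, and $w$ is noise. We write $m(i)$ for the HRR bin of the cell $i=(m,l)$. For $L=1$, (1) is the $N\times MN$ matrix of [1] with normalized columns, which we denote by $\Phi$.

For $L_1\le L$, let $A^{(L_1)}$ consist of the rows of $A$ with $t<L_1$. Summing geometric series gives two facts for every code.

- $A^{(L_1)}(A^{(L_1)})^H=MI$. In particular, $\|A^{(L_1)}\|=\sqrt M$.
- The $N$ columns of one HRR bin are orthogonal, with squared norm $L_1/L$.

Fix $0<\epsilon\le1/2$, and set
$$D:=\lfloor\epsilon L/4\rfloor,\qquad A':=A^{(L-D)},\qquad A'':=A^{(L-2D)}.$$
A polynomial $q(z)=\sum_{\nu=0}^Dq_\nu z^\nu$ acts on data with $L_1$ samples per pulse by
$$[q\star y]_{n,t}:=\sum_{\nu=0}^Dq_\nu\, y_{n,t+\nu},\qquad 0\le t<L_1-D.$$
It acts on scenes by $[q\cdot x]_i:=q(z_{m(i)})x_i$. From (1) and Parseval's identity,
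$$q\star(A^{(L_1)}x)=A^{(L_1-D)}(q\cdot x),\qquad \|q\star y\|\le\|q\|_\infty\|y\|. \tag{2}$$

The probabilistic results use the following *random model*.

- The codes $d_n$ are independent and uniform, either on $[0,1)$ or on $\{0,1/P,\dots,(P-1)/P\}$.
- A set $S^\circ$ contains each cell with probability $\rho:=(1-\epsilon)/M$, independently of the other cells and of the codes.
- The last $G$ CRR bins form an empty *guard*. The support is $S:=\{i\in S^\circ: m(i)<P-GM\}$.
- $ML\le N^\alpha$ for a fixed $\alpha>0$, and $N$ is sufficiently large.

Every CRR bin outside the guard thus holds $(1-\epsilon)N$ targets on average.

### C. Discussion on the Signal Model

The transmitter and the number of samples are those of [1], and the continuous codes are those of its $N/2$ theorem. The difference is in the receiver. In [1], unfiltered rectangular echoes are sampled, and the CRR bins give $L$ separate problems. A band-limited receiver couples neighboring bins, and (2) is how we use this coupling. It lets the decoder reweight the scene in range at the cost of a small fraction of the samples. Our results concern this joint problem and do not apply to an isolated CRR bin.

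The guard requires only that $T_r$ exceed the largest delay by $GT_p$. With the discrete codes, $A$ is a multiple of a row sub-matrix of the $P\times N$ two-dimensional discrete Fourier transform. The results are therefore also statements about partial Fourier matrices.

## III. Review of Compressed Sensing

The coherence $\mu(F)$ is the largest modulus of an inner product between two distinct normalized columns of $F$. Unit vectors $\phi_1,\dots,\phi_J\in\mathbb C^R$ form a *tight frame* if $\sum_i\phi_i\phi_i^H=(J/R)I$.

**Definition 1.** The restricted isometry constant $\delta_s(F)$ is the maximum of $\big|\|Fv\|^2-1\big|$ over unit vectors $v$ with at most $s$ non-zeroes.

**Theorem 2** ([15]). *There is an absolute constant $C_0\ge1$ with the following property. If $\delta_{2s}(F)\le1/2$, $|U|\le s$, and $\|v_{U^c}\|_1\le\|v_U\|_1+\eta$ with $\eta\ge0$, then*
$$\|v\|\le C_0(\|Fv\|+\eta).$$

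Indeed, [15, Theorem 6.13] gives
$$\|v_{U'}\|\le\varrho s^{-1/2}\|v_{U'^c}\|_1+C\|Fv\|$$
for all $|U'|\le s$, with absolute constants $\varrho<1$ and $C$. Taking $U'=U$ yields $\|v\|_1\le C(\sqrt s\|Fv\|+\eta)$. Now let $U'$ index the $s$ largest entries, and use $\|v_{U'^c}\|\le s^{-1/2}\|v\|_1$.

We also use two tail bounds. For independent centered complex variables with $|X_i|\le c_i$, Hoeffding's inequality gives
$$\mathbb P\Big(\Big|\sum_iX_i\Big|>u\Big)\le4\exp\Big(-\frac{u^2}{4\sum_ic_i^2}\Big). \tag{3}$$
For independent positive semidefinite matrices of size at most $J$, with $\|X_i\|\le\beta$ and $\sum_i\mathbb EX_i=\lambda I$, the matrix Chernoff bound [16] gives
$$\mathbb P\Big(\lambda_{\min}\Big(\sum_iX_i\Big)\le\lambda/2\Big)\le Je^{-\lambda/(8\beta)}. \tag{4}$$

## IV. Sensing Matrix Properties of FAR

This section collects the auxiliary estimates needed by the decoder. The random model is assumed throughout.

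### A. Coherence and Restricted Isometry

The first bound below is a non-asymptotic form of the coherence estimate in [1]. The second is a standard application of the method of [17].

**Lemma 3.** *Let $s:=\lfloor c_0N/\log^4J\rfloor$, where $c_0$ is a small absolute constant. With probability $1-O(J^{-2})$,*
$$\max\{\mu(A'),\mu(A'')\}\le4\sqrt{\frac{\log J}{N}}\quad\text{and}\quad\delta_{2s}(\Phi)\le\frac12 .$$

*Proof.* The correlation of two distinct normalized columns with lag $(m,l)$ has modulus at most
$$\Big|\frac1N\sum_ne^{j2\pi(md_n+ln/N)}\Big|.$$
This vanishes if $m=0$. Otherwise the terms are independent and centered, and (3) with a union bound over the lags gives the first claim.

Write the rows of $\Phi$ as $g_n^H/\sqrt N$. The same calculation shows that $N^{-1}\sum_n\mathbb Eg_ng_n^H=I$. Let $\|F\|_{(2s)}$ be the maximum of $|v^HFv|$ over $2s$-sparse unit vectors. The $g_n$ have unimodular entries, so for independent random signs $\varepsilon_n$, [15, Lemma 12.36] gives
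$$\mathbb E_\varepsilon\Big\|\sum_n\varepsilon_ng_ng_n^H\Big\|_{(2s)}\le C\sqrt s\,\log^2J\,\Big\|\sum_ng_ng_n^H\Big\|_{(2s)}^{1/2}.$$
Symmetrization yields $\mathbb E\delta_{2s}\le C\sqrt{c_0(1+\mathbb E\delta_{2s})}$. Hence $\mathbb E\delta_{2s}\le1/8$ for small $c_0$.

The variable $\delta_{2s}$ is a supremum of sums of independent centered terms. Both the terms and their total variance are bounded by $\beta=2s/N$. By Talagrand's inequality [18], $\delta_{2s}\le2\mathbb E\delta_{2s}+C(\sqrt{\beta u}+\beta u)$ with probability at least $1-e^{-u}$. Take $u=2\log J$. ∎

### B. Conditioning on Random Supports

We need a lower bound on $\sigma_{\min}$ for a random sub-matrix that is almost square. The bounds of [19] require far fewer columns than rows, and [20] studies the proportional regime numerically. A rough estimate is enough here. We obtain it by following Gaussian elimination in random order, a device used in a different setting in [21].

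**Lemma 4.** *Fix $0<\delta<1$ and $p\ge4$. Let $\phi_1,\dots,\phi_J\in\mathbb C^R$ be a tight frame of unit vectors with coherence at most $\mu$, where $\mu\ge R^{-1/2}$. Let $V$ be a uniformly random set of $K\le(1-\delta)R$ indices. Let $\psi_k$ be the projection of $\phi_k$ onto the orthogonal complement of $\operatorname{span}\{\phi_i:i\in V\}$, and put*
$$\theta_K:=\frac{1-K/R}{1-K/J}\ge\delta .$$
*For $0<\tau\le1/2$, with probability at least $1-CJ^2(\mu/\tau)^p$,*
$$\big|\theta_K^{-1}\psi_k^H\psi_l-\mathbf 1_{k=l}\big|\le\tau\quad\text{for all }k,l\notin V .$$

**Lemma 5.** *With probability $1-O(J^{-2})$, $\sigma_{\min}(A''_{S^\circ})\ge c/\sqrt{\log J}$.*

*Proof.* See Appendix A for both lemmas. ∎

## V. Recovery by Range Sweeping

### A. Edge Filters

Call positive integers $(G,b,r)$ *admissible* if
$$b\le rM,\qquad \frac{768\,r^2M}{\epsilon^2b}\le G\le\frac L3. \tag{5}$$
Here $b$ is the width of the filter edge in HRR bins, and $r$ sets the attenuation. Condition (5) implies
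$$G\ge768r,\qquad GM\ge768b,\qquad D\ge\epsilon L/8\ge288r. \tag{6}$$

**Lemma 6.** *Let $(G,b,r)$ be admissible and let $a$ be an integer. There is an explicit polynomial $q$ of degree at most $D/2$, called the edge filter at $a$, with the following properties.*

1. *$q(z_a)=1$, and $|q(z_m)|\ge1$ for $a-GM\le m\le a$.*
2. *For $a<m<a+P-GM$, with $\Delta:=\min\{m-a,\ a+P-GM-m\}$,*
$$|q(z_m)|\le\min\{1,\ b/(3\Delta)\}^r.$$
3. *$\|q\|_\infty\le e^G$.*

*Proof.* See Appendix B. ∎

The edge can be much narrower than a CRR bin. The cost is the large gain over the preceding $G$ CRR bins.

### B. Reduction to Least Squares

Scale the scene so that its non-zero entries satisfy
$$1\le|x_i|\le\kappa . \tag{7}$$
The decoder knows these two bounds. Given admissible $(G,b,r)$, put $\eta:=3^{1-r}\kappa\sqrt J$.

**Range sweep.** Start with $T=\emptyset$. For $a=0,b,2b,\dots$ with $a<P-GM$, perform the following steps.

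1. Let $q$ be the edge filter at $a+b-1$, and let $W:=\{i:a\le m(i)\le a+2b-2\}$.
2. Find a feasible point $\hat u$ whose objective value is within $\eta$ of the optimum of
$$\min_u\|u_W\|_1\quad\text{s.t.}\quad\operatorname{supp}u\subset T\cup W,\quad\|A'u-q\star y\|\le\eta . \tag{8}$$
3. Add to $T$ the cells with $a\le m(i)<a+b$ and $|\hat u_i|>1/2$.

Finally, return the least squares solution $\hat x$ of (1) supported on $T$.

Only the set $T$ passes from one step to the next. Errors in the estimated amplitudes therefore do not accumulate.

**Theorem 7.** *There is an absolute constant $C_1$ such that the following holds for every frequency code. Let $x$ vanish on the last $G$ CRR bins and satisfy (7) on its support $S$. Suppose that $\sigma_{\min}(A''_S)\ge\sigma$, where $0<\sigma\le1$. Let $(G,b,r)$ be admissible, with*
$$r\ge C_1\big(\log\kappa+\log^2(J/\sigma)\big). \tag{9}$$
*Assume one of the following.*

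*(i) $b=1$.*

*(ii) $5b\le M$, any $5b$ consecutive HRR bins contain at most $s$ cells of $S$, and $\delta_{2s}(\Phi)\le1/2$.*

*Then, whenever $\|w\|\le e^{-2G}$, the range sweep returns $T=S$ and $\|\hat x-x\|\le\|w\|/\sigma$. Its running time is polynomial in $J$.*

*Proof.* Suppose inductively that $T=\{i\in S:m(i)<a\}$. Write $a':=a+b-1$ and $u^\star:=(q\cdot x)_{T\cup W}$.

A target outside $T\cup W$ satisfies $a'+b\le m(i)<P-GM$. Hence $\Delta\ge b$ in Lemma 6, and the target is attenuated by at least the factor $3^{-r}$. Also $|S|\le NL$, because $A''_S$ is injective. By (2) and (6),
$$\|A'u^\star-q\star y\|\le\sqrt M\,3^{-r}\kappa\sqrt{NL}+e^{-G}\le2\eta/3 .$$
Thus $u^\star$ is feasible for (8), and $v:=\hat u-u^\star$ satisfies
$$\|A'v\|\le2\eta,\qquad\|v_{W\setminus S}\|_1\le\|v_{W\cap S}\|_1+\eta . \tag{10}$$
We show that $\|v_W\|<1/2$. The tool is a second filter $h$ that removes the window and leaves a vector essentially supported on $S$.

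*Case (i).* Here $W$ is the single HRR bin $a$. The polynomial $h(z)=(1-z/z_a)/2$ has $\|h\|_\infty=1$. It vanishes at $z_a$ and has modulus at least $2/P$ at every other $z_m$. By (2),
$$\frac{2\sigma}{P}\|v_T\|\le\|A''(h\cdot v)\|\le2\eta .$$
The columns of $A'_W$ are orthogonal, with norm at least $1/2$. Therefore
$$\|v_W\|\le2\big(\|A'v\|+\sqrt M\|v_T\|\big)\le6\sqrt MP\eta/\sigma . \tag{11}$$

*Case (ii).* Write $v=v_0+v_1$, where $v_1$ holds the entries with $m(i)\le a'-4b$. Then $v_1$ is supported on $T$, and $v_0$ is supported on at most $5b$ consecutive HRR bins. Set
$$k:=\Big\lceil\log_2\frac{4C_0M}{\sigma}\Big\rceil,\qquad h(z):=\Big(\frac{1-z/z_{a'}}2\Big)^k,\qquad\beta:=\Big(\frac{8b}P\Big)^k .$$
For large $C_1$, (9) and (6) give $k\le r\le D$.

We have $|h(z_m)|=|\sin(\pi(m-a')/P)|^k$. On $W$, this is at most $(\pi b/P)^k\le2^{-k}\beta$. On the support of $v_1$,
$$4b\le a'-m\le P-GM+b\le P-4b,$$
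so $|h(z_m)|\ge\beta$ there. Since $\|A''(h\cdot v)\|\le2\eta$,
$$\sigma\beta\|v_1\|\le\|A''(h\cdot v)_T\|\le2\eta+\sqrt M\,2^{-k}\beta\|v_0\| . \tag{12}$$

Next we bound $v_0$. Restrict $A'$ to $M$ consecutive HRR bins containing the support of $v_0$. For each $t$, the corresponding $N$ rows equal $\Phi/\sqrt L$ multiplied on both sides by diagonal unitary matrices. Choose the $t$ for which these rows contribute least to $\|A'v_0\|$.

By (10), $v_0$ satisfies the hypothesis of Theorem 2, with $U$ the set of targets in its $5b$ bins. Using $L-D\ge L/4$ and then (12), we get
$$
\begin{aligned}
\|v_0\|&\le C_0(2\|A'v_0\|+\eta)\le C_0\big(5\eta+2\sqrt M\|v_1\|\big)\\
&\le\frac{9C_0\sqrt M\,\eta}{\sigma\beta}+\frac12\|v_0\| .
\end{aligned}
$$
Consequently,
$$\|v_W\|\le\|v_0\|\le18C_0\sqrt MP^k\eta/\sigma . \tag{13}$$

For large $C_1$, (9) makes the right sides of (11) and (13) smaller than $1/2$. On the bins $a\le m\le a'$, Lemma 6 gives $|u^\star_i|\ge1$ at targets, while $u_i^\star=0$ elsewhere. Step 3 therefore adds exactly the targets, which completes the induction. The error bound follows from $\sigma_{\min}(A_S)\ge\sigma$.

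The sweep solves at most $P$ convex programs. Each has a feasible point of norm at most $e^G\kappa\sqrt J$ with slack $\eta/3$. The proof uses only that $\hat u$ is feasible and has objective value at most $\eta$ above that of this point. Since $\log\kappa\le r\le G\le J$, the ellipsoid method finds such a $\hat u$ in time polynomial in $J$. ∎

Case (i) makes no assumption on the scene beyond the guard, the dynamic range and the bound $\sigma$. Case (ii) removes the factor $M$ from the guard length.

### C. Number of Recoverable Targets

We now state the main result.

**Theorem 8.** *Fix $0<\epsilon\le1/2$ and $\alpha>0$. There is a constant $C$ such that the following holds for all large $N$ and all $M\ge2$, $\kappa\ge1$. Consider the random model, with $(1-\epsilon)N$ targets per CRR bin on average and*
$$G=\big\lceil C\log^4N\,(\log\kappa+\log^2N)^2\big\rceil,\qquad L\ge3G,\qquad ML\le N^\alpha .$$
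*With probability at least $1-1/N$, the range sweep recovers every scene that has support $S$ and satisfies (7), exactly and in polynomial time, from $y=Ax$.*

*On the same event, for every noise vector with $\|w\|\le e^{-2G}$, it finds $S$ and returns $\hat x$ with $\|\hat x-x\|\le C\sqrt{\log N}\,\|w\|$.*

*Proof.* Take $s$ from Lemma 3 and $\sigma=c/\sqrt{\log J}$ from Lemma 5. Let $r$ be the smallest integer satisfying (9), and let
$$b:=\max\{1,\lfloor sM/(10N)\rfloor\}.$$
Then $b\le M$ and $M/b\le20N/s=O(\log^4N)$. Hence $(G,b,r)$ is admissible for large $C$.

If $b=1$, apply case (i) of Theorem 7. Otherwise $5b\le M$, and any $5b$ consecutive HRR bins hold at most $5bN/M\le s/2$ targets on average. By Chernoff's bound, all these counts are at most $s$, except with probability $Pe^{-s/6}$. Case (ii) then applies. The total failure probability is $O(J^{-2})$. ∎

When $L/G\to\infty$, Theorem 8 recovers $(1-\epsilon-o(1))NL$ targets from $NL$ samples. This is optimal: if $|S|>NL$, then $A_S$ has a null vector, and the amplitudes are undetermined even when $S$ is known.

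There is no conflict with the spark limit of one target per two samples. That limit concerns all supports and all amplitudes at once. Condition (7) is mild. For example, independent complex Gaussian amplitudes have dynamic range $N^{O(1)}$ with high probability, and then $G=O(\log^8N)$.

### D. Recovery in Noisy Cases

The noise tolerance of Theorem 8 is small because both the amplitudes and the noise are worst case. We now let $\kappa$ be fixed, and let the phases of the targets be uniform, mutually independent, and independent of everything else. The noise $w\sim\mathcal{CN}(0,I/\mathrm{SNR})$ is also independent of everything else. The columns of $A$ have unit norm, so $\mathrm{SNR}$ is the ratio for a unit target after coherent integration.

**Theorem 9.** *Fix $\epsilon$, $\alpha$ and $\kappa$. In each of the following cases there is a guard length $G$ of the stated order such that, if $L\ge3G$, a polynomial-time decoder finds $S$ with probability at least $1-1/N$.*

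*(a) $M$ is fixed, $G=O(\log\log N)$, and $\mathrm{SNR}\ge(\log N)^C$.*

*(b) $M\ge C\log N$, $G=O(\log N)$, and $\mathrm{SNR}\ge N^C$.*

*Proof.* See Appendix C. ∎

Once $S$ is found, least squares gives the same estimate as an oracle that knows the support. Standard arguments show that these SNR requirements have the right form.

**Proposition 10.** *In the same setting, let $\kappa=1$ and $L\ge3G$. Suppose that some decoder, efficient or not, finds $S$ with probability at least $3/4$. Then*
$$\mathrm{SNR}\ge\max\{2\log(\rho N),\ M^{1/7}-1\}.$$

*Proof.* Reveal to the decoder all entries outside HRR bin $0$, and the phase that each cell would have if occupied. The columns of that bin are orthonormal, so $N$ independent binary tests remain. In each test, the two densities have Bhattacharyya coefficient $e^{-\mathrm{SNR}/4}$. Each test therefore errs with probability at least $\frac\rho2e^{-\mathrm{SNR}/2}$. The success probability is at most $\exp(-\frac{\rho N}2e^{-\mathrm{SNR}/2})$, which gives the first bound.

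With probability tending to one, $NL/4\le|S|\le N(L-G)$. Hence, for some $K$ in this range, the success probability given $|S|=K$ is at least $2/3$. Given $K$, the support is uniform over $\binom{MN(L-G)}K\ge M^K$ sets, and $\mathbb E\|Ax\|^2=K\le NL$. Fano's inequality and the Gaussian channel capacity give
$$\tfrac23K\log M\le\log2+NL\log(1+\mathrm{SNR}).$$
The second bound follows for large $N$. ∎

Thus, for fixed $M$ and for $M\ge N^c$, the sufficient SNR in Theorem 9 is at most a fixed power of the necessary one.

## VI. Conclusion

A FAR with independent random carriers and a band-limited receiver can recover $(1-\epsilon)N$ targets per coarse range bin in polynomial time. This matches the counting limit and does not deteriorate with the synthetic bandwidth. The gain comes from processing the bins jointly, starting at a short empty interval.

The results are asymptotic and concern targets on the grid. The constants are large, and we report no experiments. We have not determined the best SNR exponents. For the coarse code set $\{0,1/M,\dots,(M-1)/M\}$, Theorem 7 still applies, but our proof of Lemma 5 does not, because $A''$ then has grating lobes.

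## Appendix A: Proofs of Lemmas 4 and 5

### A. Proof of Lemma 4

In this subsection, $i,k,l$ index frame vectors, and $C$ depends only on $p$ and $\delta$.

Draw the elements of $V$ one at a time. After $t$ draws, project the remaining $J_t:=J-t$ vectors onto the orthogonal complement of the drawn ones. Let $H$ be their Gram matrix divided by $\theta_t$, and put $E:=H-I$. Stop as soon as an entry of $E$ exceeds $\tau$ in modulus.

Until the process stops, $H_{ii}\ge1/2$, so the drawn vectors are linearly independent. The projected vectors span a space of dimension $R_t:=R-t$, on which their frame operator is $(J/R)I$. Put $\lambda:=J_t/R_t$ and $\lambda_0:=J/R$. Then $H^2=\lambda H$ and $1\le\lambda_0\le\lambda\le\lambda_0/\delta$. It follows that
$$E^2=(\lambda-2)E+(\lambda-1)I,\qquad\|E\|\le\lambda,\qquad\sum_i|E_{ki}|^2\le2\lambda . \tag{14}$$

Define weights $\omega_{kl}:=1+\lambda_0\mathbf 1_{k=l}$, and set
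$$\|Y\|_\omega^p:=\sum_{k,l}\omega_{kl}|Y_{kl}|^p,\qquad\Psi_t:=\|E\|_\omega^p+J^2\mu^p .$$
We claim that, for $t<K$ and before stopping,
$$\mathbb E[\Psi_{t+1}\mid\text{first }t\text{ draws}]\le(1+C/R)\Psi_t . \tag{15}$$

Let
$$\gamma:=\frac{\theta_t}{\theta_{t+1}}=\frac{1-1/J_t}{1-1/R_t}.$$
Since $R_t\ge2$, we have $0\le\gamma-1\le2/R_t$. If $i$ is drawn next, the Schur complement formula shows that the new $E$ is $E+X^i$ with row and column $i$ deleted, where
$$X^i:=(\gamma-1)(I+E)-\gamma Y^i,\qquad Y^i_{kl}:=E_{ki}E_{il}/H_{ii}.$$
Deletion can only decrease the norm. For complex $u,v$, Taylor's formula gives
$$|u+v|^p\le|u|^p+p|u|^{p-2}\operatorname{Re}(\bar uv)+C\big(|u|^{p-2}|v|^2+|v|^p\big).$$
Let $\mathbb E_i$ denote the average over the $J_t$ choices of $i$. By Hölder's inequality,
$$\mathbb E_i\|E+X^i\|_\omega^p\le\|E\|_\omega^p+p\|E\|_\omega^{p-1}\|\mathbb E_iX^i\|_\omega+C\,\mathbb E_i\mathcal Q(X^i), \tag{16}$$
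where
$$\mathcal Q(Y):=\sum_{k,l}\omega_{kl}\big(|E_{kl}|^{p-2}|Y_{kl}|^2+|Y_{kl}|^p\big).$$

*First-order term.* Put $a_i:=1/H_{ii}-1$, so that $|a_i|\le2|E_{ii}|$. Let $Z:=\lambda^{-1}E\operatorname{diag}(a)E$. By (14),
$$\mathbb E_iX^i=\frac{\gamma-1}{J_t}I+\frac{2\gamma-1}{J_t}E-\frac\gamma{R_t}Z .$$
Set $\beta_k^2:=\lambda^{-1}\sum_i|E_{ki}|^2a_i^2$. The Cauchy–Schwarz inequality and (14) give
$$|Z_{kl}|\le\sqrt2\,\beta_k,\qquad\sum_l|Z_{kl}|^2\le\lambda\beta_k^2 .$$
The matrix with entries $|E_{ki}|^2/(2\lambda)$ has row and column sums at most one. By Jensen's inequality,
$$\|Z\|_\omega^p\le C\lambda\sum_k\beta_k^p\le C\lambda\sum_i|a_i|^p\le C\|E\|_\omega^p .$$
Moreover, $\|I\|_\omega^p\le2J^2$ and $(\gamma-1)/J_t\le C\mu/R$. Hence
$$\|\mathbb E_iX^i\|_\omega\le C\Psi_t^{1/p}/R.$$

*Second-order term.* Up to a constant factor, we may treat the three parts of $X^i$ separately. Since $\gamma-1\le C/R$ and $\mu^2\ge1/R$,
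$$\mathcal Q((\gamma-1)E)+\mathcal Q((\gamma-1)I)\le\frac CR\Big(\|E\|_\omega^p+\sum_k\omega_{kk}\mu^p\Big)\le\frac{C\Psi_t}R .$$

For $Y^i$, we use $|Y^i_{kl}|\le2|E_{ki}||E_{il}|$ and the fact that all entries of $E$ have modulus at most one. By (14), the part of $\sum_i\mathcal Q(Y^i)$ with weight one is at most
$$C\sum_{i,k,l}|E_{ki}|^2\big(|E_{kl}|^p+|E_{il}|^p\big)\le C\lambda\|E\|_\omega^p .$$
The diagonal part with weight $\lambda_0$ is at most
$$C\lambda_0\sum_{i,k}\big(|E_{kk}|^p|E_{ki}|^2+|E_{ki}|^p\big)\le C\lambda\|E\|_\omega^p .$$
Dividing by $J_t$ and using $\lambda/J_t=1/R_t$, we obtain $\mathbb E_i\mathcal Q(Y^i)\le C\Psi_t/R$. Substituting these bounds into (16) proves (15).

Since $\Psi_0\le2J^2\mu^p$, the stopped process has expectation at most $CJ^2\mu^p$ at time $K$. If it has stopped, its value is at least $\tau^p$. Markov's inequality completes the proof. ∎

### B. Proof of Lemma 5

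Condition on a code that satisfies Lemma 3. The normalized columns of $A''$ form a tight frame in dimension $R=N(L-2D)$. Their coherence is at most $\mu=N^{-1/3}$. With $\delta:=\epsilon/8$, we have $\rho J\le(1-4\delta)R$.

Let $V$ contain each cell independently with probability $\rho/(1-2\delta)$. We generate $S^\circ$ by deleting each element of $V$ independently with probability $2\delta$. Since $\mathbb E|V|\le(1-2\delta)R$, we have $|V|\le(1-\delta)R$ except with probability $e^{-cR}$.

Condition on $|V|$, and list $V$ in random order. Omitting any one position leaves a uniformly random set. Apply Lemma 4 to each of these sets, with $\tau=1/2$ and with $p$ large in terms of $\alpha$. With probability $1-O(J^{-2})$, every vector indexed by $V$ has squared distance at least $\delta/2$ from the span of the others. Equivalently, their Gram matrix $\Gamma$ is invertible and $[\Gamma^{-1}]_{ii}\le2/\delta$.

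Let $\Pi$ be the spectral projection of $\Gamma$ onto the eigenvalues at most $\vartheta:=\delta^2/(24\log J)$. Since $\Pi\preceq\vartheta\Gamma^{-1}$, its columns satisfy $\|\Pi_i\|^2=\Pi_{ii}\le2\vartheta/\delta$.

Given $V$, the sum $\sum_{i\in V\setminus S^\circ}\Pi_i\Pi_i^H$ has independent terms and mean $2\delta\Pi$. By (4), applied on the range of $\Pi$, this sum dominates $\delta\Pi$ except with probability $J^{-2}$. Thus every vector in the range of $\Pi$ has at most a fraction $1-\delta$ of its energy on $S^\circ$.

Taking adjoints, every $v$ supported on $S^\circ$ satisfies $\|\Pi v\|^2\le(1-\delta)\|v\|^2$. Hence $v^H\Gamma v\ge\vartheta\delta\|v\|^2$. The columns of $A''$ have squared norm at least $1/2$, and the lemma follows. ∎

## Appendix B: Proof of Lemma 6

By rotation, we may take $a=0$. Let $\omega:=\pi G/L\le\pi/3$ and $k:=\lfloor D/(4r)\rfloor$. Let $U_k$ be the Chebyshev polynomial of the second kind. Define
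$$\xi:=\frac{\cos((\theta+\omega)/2)}{\cos(\omega/2)},\qquad g(\theta):=\frac{U_k(\xi)^2}{(k+1)^2},\qquad q(e^{j\theta}):=\big(e^{jk\theta}g(\theta)\big)^r .$$
Since $U_k^2$ is a polynomial of degree $k$ in $\xi^2$, the function $g$ is a trigonometric polynomial of degree $k$. Thus $q$ is a polynomial of degree $2kr\le D/2$.

First let $-2\omega\le\theta\le0$, which corresponds to $-GM\le m\le0$. Then $\xi=\cosh u$ with $0\le u\le\tan(\omega/2)\le\omega$. The identity
$$U_k(\cosh u)=\sum_{\nu=0}^ke^{(k-2\nu)u}$$
gives $1\le g\le e^{2k\omega}$ and $g(0)=1$. This proves property 1. It also gives $|q|\le e^{D\omega/2}\le e^G$ on this arc.

On the rest of the circle, $|\xi|\le1$, so
$$|U_k(\xi)|\le\min\{k+1,\ (1-\xi^2)^{-1/2}\}.$$
In particular $g\le1$, which proves property 3.

For property 2, put $\varphi:=\theta+\omega$. By the symmetry $\varphi\mapsto2\pi-\varphi$, we may assume that $\omega<\varphi\le\pi$ and $\varphi-\omega=2\pi\Delta/P$. Then $(\varphi+\omega)/2$ lies in $[\omega,\pi-\omega]$, and
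$$1-\xi^2\ge\sin\frac{\varphi-\omega}2\,\sin\frac{\varphi+\omega}2\ge\frac{2\Delta}P\cdot\frac{2G}L .$$
Using $k+1\ge D/(4r)\ge\epsilon L/(32r)$ and (5), we conclude that
$$g\le\frac{ML^2}{4\Delta G(k+1)^2}\le\frac{256\,r^2M}{\epsilon^2\Delta G}\le\frac b{3\Delta}. \qquad\blacksquare$$

## Appendix C: Proof of Theorem 9

Both decoders advance one HRR bin at a time. At bin $a<P-GM$, let $T$ be the set of targets in earlier bins. We construct a polynomial $q$ of degree at most $D$ with $q(z_a)=1$. For each cell $i$ of bin $a$, we also construct a vector $f$ with $f^HA'_i=1$ and $f^HA'_T=0$. By (2),
$$f^H(q\star y)=x_i+\sum_{i'\in S\setminus\{i\},\ m(i')\ge a}x_{i'}\,q(z_{m(i')})\,f^HA'_{i'}+f^H(q\star w). \tag{17}$$
The cell is declared occupied if (17) exceeds $1/2$ in modulus.

In the analysis, $f$ is built from the true set $T$, so it is independent of the phases and the noise. If all these tests are correct, induction shows that the actual decoder performs the same tests.

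Let $\Sigma$ be the sum of the squared moduli of the terms in the middle sum of (17). By (3) and the Gaussian tail bound, a test errs with conditional probability at most $5J^{-3}$ provided that
$$\Sigma\le\frac1{200\log J},\qquad\mathrm{SNR}\ge48\,\|q\|_\infty^2\|f\|^2\log J . \tag{18}$$
It remains to verify (18) for all cells, with total failure probability $O(J^{-2})$.

### A. Fixed $M$

We use the notch filter
$$h_k(z):=1-\frac1{k+1}\sum_{\nu=0}^kz^\nu,\qquad k\ge1 .$$
It satisfies $h_k(1)=0$, $\|h_k\|_\infty\le2$, and
$$|h_k(e^{j2\pi\vartheta})|\ge\min\{1/4,\ k^2\vartheta^2\}\quad\text{for }|\vartheta|\le1/2. \tag{19}$$
To see (19) when $k|\vartheta|\le1/2$, take real parts and use $1-\cos2\pi\nu\vartheta\ge8\nu^2\vartheta^2$. Otherwise, the average in $h_k$ has modulus at most $\big((k+1)\sin\frac\pi{2k+2}\big)^{-1}\le1/\sqrt2$.

Let $W$ be the set of cells in bin $a$. Repeat case (i) of the proof of Theorem 7 with $h(z)=h_D(z/z_a)$. By (19), this filter has modulus at least $(\epsilon/(8M))^2$ on all other HRR bins. On the event of Lemma 5, we obtain
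$$\sigma_{\min}(A'_{T\cup W})\ge c/\sqrt{\log J}.$$
Let $f^H$ be the row of the pseudo-inverse of $A'_{T\cup W}$ indexed by $i$. Then $\|f\|^2\le C\log J$.

Set
$$C_2:=2\log2+4\log(64eM/\epsilon),\qquad b:=\lceil2\log\log J\rceil,\qquad r:=\lceil C_2+1\rceil b,$$
and let $G:=\lceil768r^2M/(\epsilon^2b)\rceil$. These parameters are admissible, and $G=O(\log\log N)$.

Let $q_0$ be the edge filter at $a+b-1$. Put $k:=\lfloor D/(4b)\rfloor$, which is at least one by (6), and define
$$h(z):=\prod_{\nu=1}^{2b-2}h_k(z/z_{a+\nu}),\qquad q:=\frac{q_0h}{q_0(z_a)h(z_a)} .$$
The degree of $q$ is at most $D$. By (19) and $n!\ge(n/e)^n$,
$$|h(z_a)|\ge\Big(\frac{k(2b-2)}{eP}\Big)^{4b-4}\ge\Big(\frac\epsilon{64eM}\Big)^{4b}.$$
Hence $\|h\|_\infty/|h(z_a)|\le e^{C_2b}$.

The polynomial $h$ vanishes on the bins $a+1,\dots,a+2b-2$. On later bins outside the guard, $|q_0|\le3^{-r}$. Since $|q_0(z_a)|\ge1$,
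$$|q(z_m)|\le e^{-b}\ \text{ for }a<m<P-GM,\qquad\|q\|_\infty\le e^{2G}.$$
The vector $f$ also annihilates the other columns of bin $a$. Therefore
$$\Sigma\le\kappa^2e^{-2b}M\|f\|^2=O(\log^{-3}J).$$
Finally, $\|q\|_\infty^2\|f\|^2=(\log N)^{O(1)}$. This proves (18).

### B. Large $M$

The decoder draws its own independent copy $\tilde S$ of $S^\circ$. At bin $a$, it forms
$$V:=T\cup\{i'\in\tilde S:m(i')\ge a\}.$$
This set has the same law as $S^\circ$. It is independent of the target positions in the bins $m\ge a$. For a cell $i$ of bin $a$, let $\psi$ be the projection of $A'_i$ onto the orthogonal complement of the columns indexed by $V\setminus\{i\}$. Set $f:=\psi/\|\psi\|^2$.

The law of $V\setminus\{i\}$ is that of $V$ conditioned on $i\notin V$, an event of probability at least $1/2$. Condition on a code that satisfies Lemma 3. As in Appendix A, condition on $|V|$ and apply Lemma 4 to the normalized columns of $A'$, now with $\delta=\epsilon/8$, $\tau=\log^{-2}J$ and large $p$. With probability $1-O(J^{-3})$,
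$$\|f\|^2\le C,\qquad|f^HA'_{i'}|\le2\tau\quad\text{for all }i'\ne i .$$

Take $r=1$ and $b=\lfloor c_3M/\log J\rfloor$, with a small constant $c_3$. The assumption on $M$ ensures $b\ge1$. Let $G=\lceil768M/(\epsilon^2b)\rceil=O(\log N)$, and let $q$ be the edge filter at $a$. By Lemma 6,
$$\sum_{a\le m<P-GM}|q(z_m)|^2\le1+2\sum_{\Delta\ge1}\min\{1,b/(3\Delta)\}^2\le3b .$$

Now condition on $V$ and the code. The quantity $\Sigma/\kappa^2$ is at most
$$\sum_{i'\ne i,\ a\le m(i')<P-GM}\mathbf 1_{i'\in S}\,|q(z_{m(i')})|^2\,|f^HA'_{i'}|^2 .$$
The terms are independent and lie in $[0,4\tau^2]$. Bessel's inequality within each HRR bin bounds the mean of the sum by $3b\rho\|f\|^2$. By Chernoff's bound, except with probability $J^{-3}$,
$$\Sigma\le C\kappa^2\big(b/M+\tau^2\log J\big).$$
For small $c_3$ and large $N$, this is at most $1/(200\log J)$. Also $\|q\|_\infty^2\|f\|^2\le Ce^{2G}=N^{O(1)}$. A union bound over the cells proves (18), and with it the theorem. ∎
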